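# A short proof of finite termination under augmented weak sharpness in equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Song and Hu characterized, by means of projected subdifferentials, the finite termination of a feasible sequence for an equilibrium problem with an augmented weak sharp solution set. This note proves their theorem at full strength by comparing distances: if the sequence does not terminate, one of the projections can be improved by a step towards the solution set. The two projection results used in the original proof, Moreau's decomposition and the Calamai–Moré formula, are not needed. The note also shows that the augmented mapping can always be taken to be a constant ball, so that the hypothesis amounts to one scalar inequality.

**Keywords.** Equilibrium problems · Augmented weak sharpness · Nearest point · Projected subdifferential · Finite termination

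## 1 Introduction

Let $S\subset\mathbb R^n$ be closed and convex, and let $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy $\phi(x,x)=0$ on $S$. The equilibrium problem $EP(\phi,S)$ asks for a point of
$$\bar S=\{x\in S\mid \phi(x,y)\ge 0\ \text{ for all } y\in S\},$$
which is assumed to be nonempty. Write $\partial_y\phi(x,x)$ for the subdifferential of $\phi(x,\cdot)$ at $x$ in the sense of [11, Definition 8.3]. The stationary points form the set
$$\tilde S=\{x\in S\mid \text{some } u\in\partial_y\phi(x,x) \text{ satisfies } \langle u,y-x\rangle\ge0 \text{ for all } y\in S\}.$$
Minimization problems, variational inequalities, saddle point problems and Nash games can all be written as equilibrium problems [2].

Rockafellar [10] gave a condition under which the proximal point algorithm reaches a solution in finitely many steps. Burke and Moré [4] and Burke and Ferris [3] obtained criteria that do not depend on the algorithm, under non-degeneracy and weak sharpness respectively. These criteria ask that the projected gradients tend to zero. They were extended by Marcotte and Zhu [6], Xiu and Zhang [13], Zhou and Wang [14], and Al-Homidan, Ansari and Nguyen [1]. Finite convergence for equilibrium problems was studied by Moudafi [8] and by Nguyen, Ansari and Qin [9]. Wang, Zhao, Song and Hu [12] introduced augmented weak sharpness to treat weak sharpness and strong non-degeneracy together. Their main theorem [12, Section 5] is restated below as Theorem 5.1.

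The proof in [12] is the only proof of the full theorem known to me. It rests on two results about a closed convex cone $T$. Necessity uses Moreau's decomposition [7],
$$w=P_T(w)+P_{T^\circ}(w), \tag{1.1}$$
and sufficiency uses the formula of Calamai and Moré [5, Lemma 3.1],
$$\|P_T(w)\|=\max\{\langle w,d\rangle\mid d\in T,\ \|d\|\le1\}. \tag{1.2}$$
The short proof for monotone variational inequalities in [1, Theorem 4.2] also depends on (1.2).

The proof given here neither cites nor reproves (1.1) or (1.2). All it uses about a projection is that it is a nearest point. The original argument is already short, and one of its steps is retained. Remark 5.1 says exactly what is shared and what is removed.

Section 2 fixes notation. Section 3 recalls augmented weak sharpness and gives a scalar test for it, which Section 4 illustrates. Section 5 proves the theorem and two corollaries, and Section 6 concludes. The proof of the theorem needs only Section 2 and Definition 3.1.

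## 2 Preliminary

Let $B$ be the closed unit ball. The polar of $C\subset\mathbb R^n$ is
$$C^\circ=\{w\mid\langle w,d\rangle\le0\text{ for all }d\in C\},$$
and the regular normal cone to $C$ at $z\in C$ is
$$\hat N_C(z)=\{w\mid \langle w,y-z\rangle\le o(\|y-z\|)\ \text{ for } y\in C\}.$$
Since $S$ is convex, its tangent cone at $x\in S$ has the usual description [11, Theorem 6.9]
$$T_S(x)=\operatorname{cl}\{\lambda(y-x)\mid y\in S,\ \lambda\ge0\}. \tag{2.1}$$
It is a closed convex cone, and hence is closed under addition.

For a nonempty closed set $C$, the symbol $P_C(w)$ denotes a point of $C$ nearest to $w$. This point is unique when $C$ is convex. The projected subdifferential at $x\in S$ is
$$P_{T_S(x)}(-\partial_y\phi(x,x))=\{P_{T_S(x)}(-u)\mid u\in\partial_y\phi(x,x)\}.$$

For nonempty sets $C^k$, the relation $0\in\liminf_{k\to\infty}C^k$ means that $p^k\to0$ for some choice of $p^k\in C^k$. A sequence $\{x^k\}$ *terminates finitely* to $\bar S$ if $x^k\in\bar S$ for all large $k$.

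## 3 The augmented weak sharpness in the equilibrium problem

Assume that $\bar S$ is closed and that $\partial_y\phi(x,x)\neq\emptyset$ for all $x\in S$. Given $\{x^k\}\subset S$, put $K=\{k\mid x^k\notin\bar S\}$ and
$$z^k=P_{\bar S}(x^k),\qquad g^k=\frac{x^k-z^k}{\|x^k-z^k\|}\qquad(k\in K).$$

**Definition 3.1** ([12]). The set $\bar S$ is *augmented weak sharp* with respect to $\{x^k\}$ if, whenever $K$ is infinite, there are a mapping $H:\bar S\to2^{\mathbb R^n}$ and a constant $\alpha>0$ with the following properties.

(a) For every $z\in\bar S$,
$$\alpha B\subset H(z)+[T_S(z)\cap\hat N_{\bar S}(z)]^\circ .$$

(b) For all choices of $u^k\in\partial_y\phi(x^k,x^k)$ and $v^k\in H(z^k)$,
$$\limsup_{k\in K,\,k\to\infty}\langle u^k-v^k,g^k\rangle\ge0 .$$

**Remark 3.1.** The set $\bar S$ need not be convex, so $z^k$ need not be unique. Below, (b) is required only for one fixed choice of the points $z^k$. The results therefore also hold if (b) is read as a condition on every choice.

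**Proposition 3.1.** *Let $K$ be infinite and $\alpha>0$. Suppose that*
$$\limsup_{k\in K,\,k\to\infty}\langle u^k,g^k\rangle\ge\alpha\quad\text{for all choices of } u^k\in\partial_y\phi(x^k,x^k). \tag{3.1}$$
*Then (a) and (b) hold for the constant mapping $H(z)=\alpha B$.*

*Proof.* Every polar contains $0$, which gives (a). Every $v^k\in\alpha B$ satisfies $\langle v^k,g^k\rangle\le\alpha$, so (3.1) gives (b). ∎

Corollary 5.1 will show that (3.1) is also necessary.

## 4 Some examples

**Example 4.1.** The Nash game of [12, Section 4] has $S=[0,1]^2$, losses
$$f_1(x)=2\sinh(x_1-x_2),\qquad f_2(x)=e^{x_2^2-x_1^2}-1,$$
and bifunction $\phi(x,y)=f_1(y_1,x_2)-f_1(x)+f_2(x_1,y_2)-f_2(x)$. Each $f_i$ is strictly increasing in $x_i\in[0,1]$, so $\bar S=\{0\}$. For $x\in S$,
$$\langle\nabla_y\phi(x,x),x\rangle=2x_1\cosh(x_1-x_2)+2x_2^2e^{x_2^2-x_1^2}\ge2x_1 .$$
By Proposition 3.1, $\bar S$ is augmented weak sharp with respect to every feasible sequence with $\limsup_{k\in K}x_1^k/\|x^k\|>0$. This covers the case $x_2^k\le x_1^k$ treated in [12], and no cone has to be computed.

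**Example 4.2.** Let $S=\mathbb R$, $\phi(x,y)=\alpha(|y|-|x|)$ with $\alpha>0$, and $x^k=1/k$. Then $\bar S=\{0\}$, $g^k=1$ and $\partial_y\phi(x^k,x^k)=\{\alpha\}$. Thus (3.1) holds, and so do (a) and (b) with the constant $\alpha$. The sequence does not terminate, and all its projected gradients have norm exactly $\alpha$.

## 5 Finite termination of feasible solution sequences

**Theorem 5.1** (Wang, Zhao, Song and Hu [12]). *Assume that $\bar S$ is closed, that $\partial_y\phi(x,x)\ne\emptyset$ for all $x\in S$, and that $\bar S$ is augmented weak sharp with respect to $\{x^k\}\subset S$.*

*(i) If $\bar S\subseteq\tilde S$ and $\{x^k\}$ terminates finitely to $\bar S$, then*
$$0\in\liminf_{k\to\infty}P_{T_S(x^k)}(-\partial_y\phi(x^k,x^k)). \tag{5.1}$$

*(ii) Condition (5.1) implies that $\{x^k\}$ terminates finitely to $\bar S$.*

*Proof.* (i) For large $k$ the point $x^k$ lies in $\tilde S$. By (2.1), some $u^k\in\partial_y\phi(x^k,x^k)$ then satisfies $\langle u^k,d\rangle\ge0$ for all $d\in T_S(x^k)$. For these $d$ we have $\|u^k+d\|\ge\|u^k\|$, so the point of $T_S(x^k)$ nearest to $-u^k$ is $0$.

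(ii) Choose $u^k\in\partial_y\phi(x^k,x^k)$ with $p^k:=P_{T_S(x^k)}(-u^k)\to0$, and suppose that $K$ is infinite.

Let $k\in K$. Expanding $\|x^k-z^k\|^2\le\|x^k-y\|^2$ gives $2\langle x^k-z^k,y-z^k\rangle\le\|y-z^k\|^2$ for all $y\in\bar S$. Hence $g^k\in\hat N_{\bar S}(z^k)$, and $g^k\in T_S(z^k)$ by (2.1). Applied to the point $\alpha g^k$, condition (a) therefore yields $v^k\in H(z^k)$ with $\langle\alpha g^k-v^k,g^k\rangle\le0$, that is,
$$\langle v^k,g^k\rangle\ge\alpha. \tag{5.2}$$
Consequently
$$t_k:=\langle u^k+p^k,g^k\rangle\ \ge\ \alpha+\langle u^k-v^k,g^k\rangle-\|p^k\|. \tag{5.3}$$
By (b) and $p^k\to0$, there is a $k\in K$ with $t_k>0$. The cone $T_S(x^k)$ contains $p^k$ and $z^k-x^k$, so it contains $p^k-t_kg^k$. But
$$\|u^k+p^k-t_kg^k\|^2=\|u^k+p^k\|^2-t_k^2 .$$
Thus $p^k-t_kg^k$ is closer to $-u^k$ than the nearest point $p^k$, a contradiction. ∎

**Remark 5.1.** The derivation of (5.2) is that of [12]. For convex solution sets it appears earlier, in the proof of [6, Theorem 4.1] and in [1, Theorem 3.1]. From there, [12] passes to the maximization problem in (1.2), identifies its value by the lemma of Calamai and Moré, and takes limits in the resulting estimate. The proof above replaces this by one competitor, $p^k-t_kg^k$, at one index. Moving a nearest point in an admissible direction is the classical device behind the projection theorem, and no novelty is claimed for the device itself. In (i), a direct comparison of distances replaces the normal cone of $S$ and the decomposition (1.1).

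**Corollary 5.1.** *In the setting of Section 3, let $K$ be infinite and $\alpha>0$. Some mapping $H$ satisfies (a) and (b) with the constant $\alpha$ if and only if (3.1) holds. In that case one may take $H(z)=\alpha B$.*

*Proof.* The points $v^k$ in (5.2) were obtained from (a) alone. They satisfy
$$\langle u^k,g^k\rangle\ge\alpha+\langle u^k-v^k,g^k\rangle$$
for every choice of $u^k$, so (b) gives (3.1). The converse is Proposition 3.1. ∎

**Remark 5.2.** Condition (3.1) is a sequential, set-valued form of the inequality
$$\langle F(x),x-P_{\bar S}(x)\rangle\ge\alpha\operatorname{dist}(x,\bar S),$$
which [1, Theorem 3.2] relates to weak sharpness of a variational inequality under further assumptions on $F$ and $\bar S$. Corollary 5.1 needs no monotonicity or continuity, and $\bar S$ need not be convex.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose that $K$ is infinite, and let $\alpha$ be the constant in (a). Then every choice of $u^k\in\partial_y\phi(x^k,x^k)$ satisfies*
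$$\limsup_{k\in K,\,k\to\infty}\|P_{T_S(x^k)}(-u^k)\|\ge\alpha .$$

*Proof.* Put $p^k=P_{T_S(x^k)}(-u^k)$. If the upper limit were less than $\alpha$, then (5.3) and (b) would still give $t_k>0$ for some $k\in K$. This was shown to be impossible. ∎

**Remark 5.3.** This bound can also be read from the last estimate of the proof in [12], although it is not stated there. Example 4.2 shows that it is attained.

## 6 Conclusion

The finite termination theorem of [12] follows from the definitions and three expansions of a squared distance. No decomposition theorem or formula for the norm of a projection is required. Its hypothesis also has a simpler equivalent form, namely (3.1), which involves neither an augmented mapping nor any cone.

## References

1. S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, *Optim. Lett.* 11 (2017), 1647–1662. Theorem numbers refer to arXiv:1705.03271.
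2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* 63 (1994), 123–145.
3. J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993), 1340–1359.
4. J. V. Burke, J. J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.* 25 (1988), 1197–1211.
5. P. H. Calamai, J. J. Moré, Projected gradient methods for linearly constrained problems, *Math. Program.* 39 (1987), 93–116.
6. P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, *SIAM J. Optim.* 9 (1998), 179–189.
7. J.-J. Moreau, Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris* 255 (1962), 238–240.
8. A. Moudafi, On finite and strong convergence of a proximal method for equilibrium problems, *Numer. Funct. Anal. Optim.* 28 (2007), 1347–1354.
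9. L. V. Nguyen, Q. H. Ansari, X. Qin, Linear conditioning, weak sharpness and finite convergence for equilibrium problems, *J. Global Optim.* 77 (2020), 405–424.
10. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.
11. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
12. R. Wang, W. Zhao, D. Song, Y. Hu, The augmented weak sharpness of solution sets in equilibrium problems, arXiv:2401.06351 (2024).
13. N. Xiu, J. Zhang, On finite convergence of proximal point algorithms for variational inequalities, *J. Math. Anal. Appl.* 312 (2005), 148–158.
14. J. Zhou, C. Wang, A note on finite termination of iterative algorithms in mathematical programming, *Oper. Res. Lett.* 36 (2008), 715–717.
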